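\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Doubly Exponential Smoothness Threshold for the Regularization of Singular Conic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a primal-dual pair of conic programs, each feasible or weakly infeasible, and shift the two affine spaces by $t$ times fixed interior points of the cones. For semidefinite programs, Tsuchiya, Louren\c{c}o, Muramatsu and Okuno proved that the resulting optimal value has a limit, possibly infinite, as $t\downarrow0$. Their proof rests on semialgebraicity. We ask how much smoothness is needed to replace that hypothesis. Consider products, of total dimension at most $n$, of semidefinite cones and proper cones whose boundaries are $C^k$ away from the origin. Let $k(n)$ be the least $k$ for which the limit always exists. We prove that, for $n\ge7$,
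\[
3^{2^{\lfloor (n-7)/3\rfloor}}\le k(n)\le 2^{n^{O(n)}}.
\]
Thus a finite order of differentiability suffices in each dimension, but that order is doubly exponential. The lower bound is given by explicit feasible pairs with duality gap one, whose regularized values accumulate at every point of the gap, for all choices of the interior points. In dimension $19$, for instance, forty-three million continuous derivatives are not enough. We also show that no order of smoothness suffices once an exponential cone is admitted as a factor.

\medskip\noindent
{\bf keywords}: conic programs, nonzero duality gaps, regularization, smooth cones, lower bounds, infeasible interior-point algorithms
\end{abstract}

\section{Introduction}

When neither member of a primal-dual pair of conic programs has an interior feasible point, the two optimal values may differ. A small perturbation can restore interior feasibility. If only one side is perturbed, the outcome is known for every proper cone: by asymptotic duality \cite{Duffin}, the optimal value tends to the original optimal value of the other side. Infeasible interior-point algorithms, however, perturb both sides at once.

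Tsuchiya, Louren\c{c}o, Muramatsu and Okuno \cite{TLMO} analyzed this two-sided regularization for semidefinite programs (SDP). Assuming only that neither problem is strongly infeasible, they proved that the regularized value has a limit along each ray of perturbations, and that the limit lies between the two optimal values. They deduced the convergence of the modified objective values of two infeasible interior-point algorithms. The central step is the existence of the limit, which they obtained from the Tarski--Seidenberg theorem.

This paper examines how far that step extends beyond the semidefinite cone. It carries over at once to cones definable in an o-minimal structure, by the monotonicity theorem \cite{vdD}. The other classical hypothesis of perturbation analysis is smoothness, and smooth cones need not be definable: the boundary of one can meet a quadratic cone in a Cantor set of rays. For products of semidefinite cones and $C^k$ cones, of total dimension at most $n$, we prove the following.
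\begin{enumerate}
\item The limit can fail to exist for $k$ as large as $2^{2^{\Omega(n)}}$. This happens with both problems feasible, and with only one factor that is not semialgebraic (Theorem~\ref{thm:lower}).
\item The limit exists for every asymptotically feasible pair once $k\ge 2^{2^{O(n\log n)}}$ (Theorem~\ref{thm:upper}). No assumption on curvature, strict convexity or definability is needed.
\end{enumerate}

The threshold has an arithmetic origin. A boundary point with order of contact $m$ contributes a factor $1-1/m$ to an exponent of $t$. Two-sided regularization is sensitive to lower-order terms when the product of these factors is exactly $1/2$. A product of $r$ factors can miss $1/2$ by a doubly exponentially small amount, and the cone that makes up the difference is then extremely flat. The upper bound shows that nothing much worse can happen.

Section~\ref{sec:main} states the results and discusses related work. Section~\ref{sec:prel} collects three tools, and Section~\ref{sec:proof} proves the two bounds. Section~\ref{sec:app} treats the iterates of infeasible interior-point algorithms, and Section~\ref{sec:ex} gives examples.

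\section{Main Results}\label{sec:main}

\subsection{Setup and Terminology}

Let $K\subset\R^n$ be a proper cone (closed, convex, pointed, with nonempty interior), with dual cone $K^*$. We consider
\[
{\bf P}:\ \min\ \ip cx\ \text{ s.t. } Ax=b,\ x\in K,
\qquad
{\bf D}:\ \max\ b^Ty\ \text{ s.t. } c-A^Ty\in K^*,
\]
with optimal values $v({\bf P})$ and $v({\bf D})$. A problem is \emph{asymptotically feasible} if its affine space is nonempty and at distance zero from its cone. As in \cite{TLMO}, the pair is \emph{asymptotically pd-feasible} if this holds for both problems.

Fix $e_P\in\operatorname{int}K$ and $e_D\in\operatorname{int}K^*$. For $\varepsilon,\eta>0$ let
\[
{\bf P}(\varepsilon,\eta):\ \min\ \ip{c+\varepsilon e_D}{x}\ \text{ s.t. } Ax=b+\eta Ae_P,\ x\in K,
\]
and let ${\bf D}(\varepsilon,\eta)$ be its dual. For an asymptotically pd-feasible pair, both of these problems have interior feasible points. They therefore attain a common finite value $v(\varepsilon,\eta)$. This function is concave in $\varepsilon$ and convex in $\eta$, hence continuous \cite[Theorem 35.1]{Rock}. We write
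\[
v(t)=v(t,t).
\]
Since $e_P$ and $e_D$ are arbitrary, this covers every ray $(t\alpha,t\beta)$ with $\alpha,\beta>0$. If $x$ is feasible for {\bf P}, then $x+te_P$ is feasible for ${\bf P}(t,t)$. If $y$ is feasible for {\bf D}, it is feasible for ${\bf D}(t,t)$. Consequently
\begin{equation}\label{eq:between}
v({\bf D})\le\liminf_{t\downarrow0}v(t)\le\limsup_{t\downarrow0}v(t)\le v({\bf P}).
\end{equation}

A \emph{$C^k$ cone} is a proper cone of dimension at least three whose boundary, with the origin removed, is a $C^k$ hypersurface. A \emph{$C^k$ product} is a finite Cartesian product of $C^k$ cones and positive semidefinite cones $\mathcal S^l_+$, including $\mathcal S^1_+=\R_+$.

We define $k(n)$ to be the least integer $k\ge1$ with the following property: $\lim_{t\downarrow0}v(t)$ exists in $[-\infty,+\infty]$ for every asymptotically pd-feasible pair over a $C^k$ product of dimension at most $n$, and for all $e_P,e_D$. It is not evident that such an integer exists.

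Throughout, $\|\cdot\|$ is the maximum norm in the coordinates in use. Asymptotic notation in $t$ refers to $t\downarrow0$, with constants that may depend on the cones and the data. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. In bounds on $k(n)$, the constants are absolute.

\subsection{Main Results}

The first result is the lower bound.

\begin{theorem}\label{thm:lower}
Let $r\ge2$ and $m=3^{2^{r-2}}$. There is a pair {\bf P}, {\bf D} over a cone $\R_+\times K_1\times\dots\times K_r\subset\R^{3r+1}$ with the following properties.
\begin{enumerate}
\item $K_1,\dots,K_{r-1}$ are linearly isomorphic to three-dimensional $\ell_p$-norm cones with even $p$, so their boundaries are analytic away from the origin. The cone $K_r\subset\R^3$ is a $C^{m-1}$ cone whose boundary is $C^\infty$ outside one ray.
\item Both problems have optimal solutions, $v({\bf P})=1$ and $v({\bf D})=0$.
\item For all $e_P$ and $e_D$, the set of accumulation points of $v(t)$ as $t\downarrow0$ is $[0,1]$.
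\end{enumerate}
In particular, $k(3r+1)\ge 3^{2^{r-2}}$.
\end{theorem}

By \eqref{eq:between}, the oscillation is as large as it can be. The second result shows that the order of growth is essentially right.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and $k\ge2^{n^{Cn}}$, and let $K\subset\R^n$ be a $C^k$ product. If {\bf P}, {\bf D} is asymptotically pd-feasible, then $\lim_{t\downarrow0}v(t)$ exists in $[-\infty,+\infty]$ for all $e_P$ and $e_D$.
\end{theorem}

Together the theorems give
\[
n/3-O(1)\le\log_2\log_2k(n)\le O(n\log n).
\]
We do not remove the logarithmic factor between the two sides. Example 2 in Section~\ref{sec:ex} shows that Theorem~\ref{thm:upper} fails, even for $k=\infty$, if a single exponential cone is added to the product.

\subsection{Related Work}

The closest earlier result is \cite[Theorem 1]{TLMO}. The sequel \cite{TLMO2} studies the continuity of the limit as a function of the ray, again for SDP. Our construction generalizes Ramana's example \cite{Ramana}, which is \cite[Example 1]{TLMO} and corresponds to a single quadratic cone. We know of no earlier upper or lower bound on $k(n)$.

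Gilbert, Gonzaga and Karas \cite{GGK} gave ill-behaved central paths for $C^\infty$ convex data. Bolte and Pauwels \cite{BP} gave, for every $k$, planar $C^k$ examples with nonconvergent central paths and with Tikhonov paths of infinite length. Those results concern solutions, and they leave no finite threshold even in the plane. In stochastic games, semialgebraicity gives the convergence of discounted values \cite{BK}, and Vigeral \cite{Vig} used oscillating data to show that convergence can fail without it. We use the same familiar device of a slowly oscillating factor.

The exponents in Theorem~\ref{thm:lower} come from a greedy expansion of the kind studied by Sylvester and Cantor. Such expansions also give doubly exponential extremal examples for lattice polytopes \cite{LZ}. Bounding Puiseux exponents by quantifier elimination is standard; see \cite{BM} for the SDP central path. The use of caps of smooth convex surfaces in Section~\ref{sec:upper} is in the spirit of \cite{BNW}. Lemma~\ref{lem:approx} adapts the reduction along recession directions used for weakly infeasible SDPs in \cite{LMT}.

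\section{Preliminaries}\label{sec:prel}

We need a degree bound for semialgebraic families, a local description of smooth cones, and a bound on nearly feasible points.

\subsection{Semialgebraic Families}

Let $F_Q$ be the field of convergent real Laurent series in $t^{1/Q}$. A nonzero element has constant sign for small $t>0$. The field $F=\bigcup_QF_Q$ of convergent Puiseux series is real closed.

We use effective quantifier elimination \cite[Theorem 14.16]{BPR}. Consider a prenex formula over a real closed field, with quantifier blocks of sizes $n_1,\dots,n_\omega$ and polynomials of degree at most $D$. It is equivalent to a quantifier-free formula whose polynomials have degree $D^{O(n_1)\cdots O(n_\omega)}$ and have coefficients in the ring generated by the original coefficients. Since elimination is uniform in the coefficients, a sentence with coefficients in $F$ has the same truth value in $F$ as it has in $\R$ for all small $t>0$.

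Fix $n\ge2$. A family of compact sets $S_t$ is \emph{of type $(Q,D)$}, where $D\ge2$, if it is defined by a prenex formula with at most $10n$ variables and three quantifier blocks, whose polynomials have degree at most $D$ and coefficients in $F_Q$. The number of polynomials is unrestricted.

\begin{lemma}\label{lem:gap}
There is an absolute integer $C_0$ such that the following holds with $\Delta(D)=D^{n^{C_0}}$. Let $S_t$ be of type $(Q,D)$ and nonempty along a sequence $t\downarrow0$. Let $f_t$ be linear with coefficients in $F_Q$. Then, for some $Q'\le\Delta(D)$, a curve with coordinates in $F_{QQ'}$ minimizes $f_t$ over $S_t$ for all small $t$.

In particular, if the minimum (or the maximum) of $f_t$ over $S_t$ tends to zero along a sequence $t\downarrow0$, then it is $O(t^{1/(Q\Delta(D))})$.
\end{lemma}

\begin{proof}
The lexicographically least minimizer exists for all small $t$, and hence exists over $F$. Each of its coordinates is the unique solution of a formula with $O(1)$ blocks and $O(n)$ variables. After elimination, the coordinate is therefore a root of a nonzero polynomial over $F_Q$ of degree $D^{n^{O(1)}}$.

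Let $l$ be minimal such that this coordinate lies in $F_{Ql}$. Multiplying $t^{1/(Ql)}$ by the $l$th roots of unity produces $l$ distinct roots of the same polynomial. Hence $l\le D^{n^{O(1)}}$. Take for $Q'$ the product of these integers over the coordinates.
\end{proof}

\subsection{Smooth Cones}\label{sec:chart}

Given a $C^k$ cone, choose linear coordinates $(p,q,u)\in\R\times\R^l\times\R$ in which $(0,0,1)$ is an interior point. Let $\phi(\xi)$ be the least $\rho$ such that $(1,\xi,\rho)$ lies in the cone. Then $\phi$ is finite and convex, and it is $C^k$ by the implicit function theorem. A point with $p>0$ lies in the cone if and only if $u\ge p\,\phi(q/p)$. Such a point satisfies $\Lambda_\zeta\ge0$ for every $\zeta\in\R^l$, where
\begin{equation}\label{eq:cut}
\Lambda_\zeta(p,q,u)=u-p\,\phi(\zeta)-\nabla\phi(\zeta)^T(q-p\zeta).
\end{equation}

\begin{lemma}\label{lem:poly}
Let $M\ge2$ and $\psi\in C^M[-1,1]$, with $\psi(0)=\psi'(0)=0$. Suppose that $|\psi|\le H$ on $[0,1]$ and $|\psi^{(M)}|\le H$ on $[-1,1]$. Then $|\psi(s)|\le C_MHs^2$ on $[-1,1]$, where $C_M$ depends only on $M$.
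\end{lemma}

\begin{proof}
The Taylor polynomial of degree $M-1$ at $0$ differs from $\psi(s)$ by at most $H|s|^M$, so it is bounded by $2H$ on $[0,1]$. By equivalence of norms, its coefficients are bounded by a multiple of $H$ depending only on $M$. Its first two coefficients vanish.
\end{proof}

\subsection{Nearly Feasible Points}

\begin{lemma}\label{lem:approx}
Let $K\subset\R^n$ be a $C^2$ product, let $e\in\operatorname{int}K$, and let $V$ be an affine space at distance zero from $K$. For small $t>0$ there is $x\in V$ with $x+te\in K$ and $\|x\|=O(t^{-(2^n-1)})$.
\end{lemma}

\begin{proof}
We use induction on $n$. Let $L$ be the direction space of $V$. If $L\cap K=\{0\}$, then $K+L$ is closed, so $V$ meets $K$ and we are done. This includes the case $n=0$.

Otherwise take $0\ne g\in L\cap K$, and let $T$ be the tangent cone of $K$ at $g$. Then $T=\pi^{-1}(K')$, where $\pi$ is a surjective linear map with $\pi g=0$ and $K'$ is a $C^2$ product of smaller dimension. Indeed, a factor is unchanged where the block of $g$ is zero, and it disappears where that block is interior. In the remaining cases a smooth factor becomes $\R_+$, and a semidefinite factor is compressed to the kernel of the block. Taylor's formula for the smooth factors and Schur complements for the others give a constant $c_0$ with
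\[
\dist(w+sg,K)\le c_0\|w\|^2/s\qquad(w\in T,\ s>c_0\|w\|).
\]
Apply the induction hypothesis to $K'$, $\pi e$ and $\pi V$, and lift by a fixed affine section. This gives $y\in V$ with $w=y+te/2\in T$ and $\|y\|=O(t^{-(2^{n-1}-1)})$. If $s$ is a sufficiently large constant multiple of $(1+\|w\|^2)/t$, then $w+sg+te/2\in K$. Take $x=y+sg$.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{The Lower Bound}\label{sec:lower}

\noindent{\bf (Proof of Theorem~\ref{thm:lower})}

\medskip\noindent{\bf (Step 1) The exponents.}
Put
\[
m_1=4,\qquad m_j=3^{2^{j-2}}+1\quad(2\le j<r),\qquad m_r=m=3^{2^{r-2}},
\]
and let $\Pi_j=\prod_{i\le j}(1-1/m_i)$. The numbers $m_1,\dots,m_{r-1}$ are even. Induction gives $\Pi_j=\frac12(1-3^{-2^{j-1}})^{-1}$ for $1\le j<r$. Hence
\begin{equation}\label{eq:half}
\Pi_{r-1}(1-1/m)=1/2.
\end{equation}

\noindent{\bf (Step 2) The cones.}
For $j<r$ let
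\[
K_j=\{(p,q,u):\ \|(p-u,q)\|_{m_j}\le p+u\}.
\]
To define $K_r$, let $\omega(s)=\sqrt s\,\sin(\log s)$. This function is unbounded above and below, it is $o(s)$, and all its derivatives of positive order tend to zero as $s\to\infty$. Put $\phi(0)=0$ and, for small $\xi\neq0$,
\[
\phi(\xi)=|\xi|^m\exp\omega\bigl(\log(1/|\xi|)\bigr).
\]
Then $\phi(\xi)=|\xi|^{m+o(1)}$ as $\xi\to0$, and
\[
\phi^{(i)}(\xi)=\bigl(m(m-1)\cdots(m-i+1)+o(1)\bigr)\,\phi(\xi)/\xi^{i}\qquad(1\le i<m).
\]
So $\phi$ is $C^{m-1}$ and strictly convex near zero. Extend $\phi'$ to an odd increasing function that is $C^\infty$ away from zero and equals $\xi$ for $|\xi|\ge1$. Define
\begin{equation}\label{eq:Kphi}
K_r=\operatorname{cl}\{(p,q,u):\ p>0,\ u\ge p\,\phi(q/p)\}.
\end{equation}
The closure adds only the ray through $(0,0,1)$. Near that ray the boundary is a smooth quadric $pu=q^2/2+\mathrm{const}\cdot p^2$. This proves item 1.

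Each of the cones has the form
\[
K_j=\{(p,q,u):\ p,u\ge0,\ |q|\le G_j(p,u)\}.
\]
Here $G_j$ is nonnegative, concave and positively homogeneous, hence nondecreasing in both arguments, and $G_j(p,0)=0$. For $j<r$ we have
\[
G_j(p,u)=\bigl((p+u)^{m_j}-(p-u)^{m_j}\bigr)^{1/m_j}\asymp p^{1-1/m_j}u^{1/m_j}\qquad(0<u\le p).
\]
For $j=r$ we have $G_r(p,u)=p\,\phi^{-1}(u/p)$ when $p>0$, with the nonnegative branch of the inverse.

Define
\[
z_0=1/t,\qquad z_j=G_j(z_{j-1},t)\quad(1\le j\le r),\qquad \Gamma(t)=z_r.
\]
For $1\le j<r$, induction gives $z_j\asymp t^{1-2\Pi_j}$. In particular $t=O(z_j)$ and $z_j=O(1/t)$. Let $\xi=z_r/z_{r-1}$. Then
\[
\phi(\xi)=t/z_{r-1}\asymp t^{2\Pi_{r-1}},
\]
so $\xi$ is a positive continuous function of $t$ tending to zero. By \eqref{eq:half}, $t\asymp\phi(\xi)^{1-1/m}$. Therefore
\[
\Gamma(t)=\frac{t\,\xi}{\phi(\xi)}\asymp\frac{\xi}{\phi(\xi)^{1/m}}=\exp\Bigl(-\tfrac1m\,\omega\bigl(\log(1/\xi)\bigr)\Bigr),
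\]
and
\begin{equation}\label{eq:osc}
\liminf_{t\downarrow0}\Gamma(t)=0,\qquad\limsup_{t\downarrow0}\Gamma(t)=\infty.
\end{equation}

\noindent{\bf (Step 3) The program.}
With variables $x_0\ge0$ and $(p_j,q_j,u_j)\in K_j$, let {\bf P} be
\begin{equation}\label{eq:prog}
\min\ x_0\quad\text{s.t.}\quad x_0+q_r=1,\quad u_j=0\ \ (j\le r),\quad p_{j+1}=q_j\ \ (j<r).
\end{equation}
The equation $u_r=0$ forces $q_r=0$. So $\hat x=(1,0,\dots,0)$ is optimal and $v({\bf P})=1$. Since $c\in K^*$, the point $y=0$ is feasible for {\bf D}. Fix any $e_P$ and $e_D$. We claim that
\begin{equation}\label{eq:sandwich}
v(t)\ge1-O(\Gamma(t)+t),\qquad v(t)\le O(1/\Gamma(t)+t).
\end{equation}

The point $\hat x+te_P$ shows that $v(t)\le1+O(t)$. Hence an optimal solution $x$ of ${\bf P}(t,t)$ has $t\ip{e_D}x\le2$ for small $t$, and so $p_1=O(z_0)$. The constraints give $u_j=O(t)$ and $p_{j+1}=q_j+O(t)$. Monotonicity and homogeneity of $G_j$ now give $|q_j|=O(z_j)$ for $j=1,\dots,r$ in turn. Thus $v(t)\ge x_0=1-q_r+O(t)$, which proves the first inequality.

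For the second, we may assume that $\lambda=1/\Gamma(t)$ is smaller than any given constant, since $v(t)=O(1)$. Let $w$ have $w_0=0$ and blocks $w_j=(\lambda z_{j-1},\lambda z_j,0)$. Then $Aw=b$. The $j$th block of $w+te_P$ is
\[
\lambda(z_{j-1},z_j,t)+t\bigl(e_{P,j}-(0,0,\lambda)\bigr),
\]
which lies in $K_j$ for small $\lambda$. So $w+te_P$ is feasible for ${\bf P}(t,t)$. Since $\|w\|=O(\lambda/t+1)$, its objective value is $O(\lambda+t)$. This proves \eqref{eq:sandwich}.

By \eqref{eq:between}, \eqref{eq:osc} and \eqref{eq:sandwich}, we have $v({\bf D})=\liminf v(t)=0$ and $\limsup v(t)=1$. This gives item 2, and continuity of $v$ gives item 3.\qed

\subsection{The Upper Bound}\label{sec:upper}

Theorem~\ref{thm:upper} will follow from the next proposition. It says that feasibility along one sequence of parameters persists, up to a small error, for all small parameters.

\begin{proposition}\label{prop:persist}
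There is an absolute constant $C_1$ with the following property. Let $N\ge n\ge2$ be integers, and let $K\subset\R^n$ be a $C^k$ product with $k\ge N^{n^{C_1n}}$. Let $L_t\subset[-1,1]^n$ be defined by finitely many linear inequalities with coefficients in $F_1$. If $L_t\cap K\ne\emptyset$ along a sequence $t\downarrow0$, then $L_t$ is nonempty for all small $t$ and $\dist(L_t,K)=O(t^N)$.
\end{proposition}

\begin{proof}
Let $\T$ be the sequence, and choose $x^*=x^*(t)\in L_t\cap K$ for $t\in\T$. We pass to subsequences of $\T$ finitely many times without renaming it. Statements involving $x^*$ are for small $t\in\T$.

Step 1 splits the direction of each smooth block of $x^*$ into quickly and slowly converging coordinates. Step 2 builds a semialgebraic relaxation. Step 3 finds a Puiseux curve in the relaxation along which all the directions converge quickly. Steps 4 and 5 show that this curve nearly satisfies the true constraints.

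\medskip\noindent{\bf (Step 1) Separation of scales.}
If a smooth block satisfies $\|x_j^*\|\le t^N$ along a subsequence, pass to that subsequence and add $\|x_j\|\le t^N$ to the definition of $L_t$. Such a block needs no further attention. Let $J$ index the remaining smooth blocks.

For $j\in J$ we may assume that $x_j^*/\|x^*_j\|$ converges. Choose coordinates $(p_j,q_j,u_j)$ as in Section~\ref{sec:chart} in which the limit is $(1,0,0)$, and let $\phi_j$ be the corresponding function. Then
\[
\xi_j^*=q_j^*/p_j^*\to0,\qquad \rho_j^*=u_j^*/p_j^*\to0,
\]
and we may assume that $p_j^*=t^{\alpha_j+o(1)}$ with $\alpha_j\in[0,N]$.

To a positive integer $E$ associate the integers
\begin{gather*}
D=NE+2,\qquad \Delta=\Delta(D),\qquad \bar Q=E(4\Delta)^n,\\
M=16N\bar Q\Delta,\qquad E^+=32\,\bar Q\Delta^2\Delta(M).
\end{gather*}
They satisfy $D\le M\le E^+\le(NE)^{n^{O(1)}}$.

Start with $E=1$ and an empty list of linear functionals for each $j\in J$. Suppose that, for some $j$, a functional $f$ outside the span of the $j$th list satisfies $|f(\xi_j^*)|\le t^{1/E^+}$ along a subsequence. Then pass to that subsequence, append $f$ to the list, and replace $E$ by $E^+$. This can happen at most $n$ times. At the end $M\le N^{n^{O(n)}}$, so for a suitable $C_1$ every $\phi_j$ is $C^M$.

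Complete each list to a coordinate system $q_j=(q_j',q_j'')$, with $q_j'$ given by the list. Either part may be empty. We use primes in the same way for other vectors. By construction,
\begin{equation}\label{eq:scales}
\|(\xi_j^*)'\|\le t^{1/E},\qquad |f((\xi_j^*)'')|>t^{1/E^+}\quad\text{for each fixed linear }f\ne0.
\end{equation}

By Dirichlet's theorem there is a positive integer $Q_0\le(4\Delta)^n$ such that each $Q_0E\alpha_j$ is at distance less than $1/(4\Delta)$ from an integer. Put
\[
Q=EQ_0\le\bar Q,\qquad \gamma=1/(Q\Delta).
\]
Then there are $a_j\in Q^{-1}\mathbb Z$ with $|\alpha_j-a_j|<\gamma/4$. The homogenized point $z^*=t^{\gamma/4}(1,x^*)$ satisfies
\begin{equation}\label{eq:size}
t^{a_j+\gamma/2}\le p_j(z^*)\le t^{a_j}\qquad(j\in J).
\end{equation}

\noindent{\bf (Step 2) A convex semialgebraic relaxation.}
Let $\Lambda_{j,\zeta}$ be the functional \eqref{eq:cut} for $\phi_j$. Let $\tilde\Lambda_{j,\zeta}$ be the same functional with $\phi_j$ replaced by its Taylor polynomial of degree $D-1$ at zero. Call $\zeta$ \emph{admissible} if $\|\zeta'\|\le2t^{1/E}$ and $\zeta''=0$.

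Let $R_t$ be the closed convex cone of all $z=(z_0,x)$ such that $z_0\ge0$, the homogenized inequalities of $L_t$ hold, the semidefinite blocks are positive semidefinite, and, for $j\in J$,
\begin{gather*}
\|q_j'\|\le t^{1/E}p_j,\qquad\|q_j''\|\le p_j,\qquad|u_j|\le p_j,\\
\tilde\Lambda_{j,\zeta}(x_j)\ge-t^Np_j\quad\text{for all admissible }\zeta.
\end{gather*}
For admissible $\zeta$ and $\|q_j\|\le p_j$, the functionals $\Lambda_{j,\zeta}$ and $\tilde\Lambda_{j,\zeta}$ differ by $O(t^{N+1/E})p_j$. Hence $z^*\in R_t$, and
\begin{equation}\label{eq:valid}
\Lambda_{j,\zeta}\ge-2t^Np_j\quad\text{on }R_t\quad\text{for all admissible }\zeta.
\end{equation}
The set
\[
Z_t=\{z\in R_t:\ z_0\le1,\ p_j\le t^{a_j}\ (j\in J)\}
\]
is compact and convex, and it contains $0$ and $z^*$. It is of type $(Q,D)$, where semidefiniteness is expressed by principal minors, of degree at most $n\le D$.

\medskip\noindent{\bf (Step 3) A dominating curve.}
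Let $S_t$ be the set of all $(\kappa,z)$ with $0\le\kappa\le1$, $z_0\le1/t$ and
\begin{equation}\label{eq:dom}
z-Z_t\subset R_t,\qquad\|q_j''(z)\|^2\le\kappa\,t^{a_j}p_j(z)\quad(j\in J).
\end{equation}
This is also a compact family of type $(Q,D)$. We show that the least value of $\kappa$ on $S_t$ tends to zero along $\T$.

Choose in $Z_t$ a basis of its linear span of maximal volume, and let $z^1$ be the sum of the basis vectors. By Cramer's rule, every point of $Z_t$ has coefficients in $[-1,1]$ in this basis. Therefore $z^1-Z_t\subset R_t$. Also $z^1\in(n+1)Z_t$.

Put $\pi_t(z)=(t^{-a_j}p_j,\,t^{-a_j}q_j'')_{j\in J}$. The sets $\pi_t(Z_t)$ are uniformly bounded. So we may assume that, along $\T$, they converge in the Hausdorff metric to a convex set $\bar Z$, and that $\pi_t(z^1)\to\bar z$. Fix $\kappa\in(0,1]$. We claim that $\bar z+\R_+\bar Z$ meets the open convex set
\[
\Omega=\prod_{j\in J}\{(p,q''):\ \|q''\|^2<\kappa p\}.
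\]
If it does not, separation gives a nonzero linear functional $f=\sum_jf_j$ that is nonpositive on $\bar Z$ and bounded below on $\Omega$. Each $f_j$ is then either zero or has a positive coefficient on $p$. Since $\xi_j^*\to0$, \eqref{eq:size} shows that $f(\pi_tz^*)$ is at least a positive constant times $t^{\gamma/2}$. On the other hand, $\max_{Z_t}f\circ\pi_t$ tends to zero along $\T$, so it is $O(t^\gamma)$ by Lemma~\ref{lem:gap}. This contradiction proves the claim.

Thus $\bar z+\mu\bar y\in\Omega$ for some $\mu\ge0$ and $\bar y\in\bar Z$. Take $y\in Z_t$ with $\pi_t(y)\to\bar y$. Then $(\kappa,z^1+\mu y)\in S_t$ for small $t\in\T$, as required.

Lemma~\ref{lem:gap} now gives a curve $(\kappa(t),z(t))\in S_t$, with coordinates in $F_{QQ'}$ for some $Q'\le\Delta$, such that $\kappa(t)=O(t^\gamma)$. In particular,
\begin{equation}\label{eq:zz}
z\in R_t\ \text{ for all small }t,\qquad z-z^*\in R_t\ \text{ for small }t\in\T.
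\end{equation}
It follows that $z_0>0$ and $p_j(z)\ge p_j(z^*)>0$ along $\T$. Being Puiseux series, $z_0$ and $p_j(z)$ are positive for all small $t$.

\medskip\noindent{\bf (Step 4) The true constraints along $\T$.}
Fix $j\in J$ and drop the index. Put
\begin{gather*}
\xi=\frac{q(z)}{p(z)},\qquad\rho=\frac{u(z)}{p(z)},\qquad\lambda=\frac{p(z^*)}{p(z)}\in(0,1],\\
\sigma=t^{\gamma/16},\qquad\theta=\sigma^3\sqrt\lambda.
\end{gather*}
Then $\sigma^M\le t^N$. From \eqref{eq:size} and \eqref{eq:dom} we get $\|\xi''\|^2\le\kappa\lambda t^{-\gamma/2}$. Hence
\begin{equation}\label{eq:fast}
\|\xi'\|\le t^{1/E},\qquad\|\xi''\|=O(\sigma\theta),\qquad\|\xi\|\le\sigma.
\end{equation}
We shall prove that, along $\T$,
\begin{equation}\label{eq:goal}
\rho\ge\phi(\xi)-3t^N.
\end{equation}
The idea is to find an admissible $\zeta$ whose tangent plane is almost as restrictive at $\xi$ as the true constraint.

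Define the nonnegative convex function
\[
B(w)=\phi(\xi+w)-\phi(\xi)-\nabla\phi(\xi)^Tw,
\]
and put
\[
w^*=\xi^*-\xi,\qquad h=\Lambda_\xi(1,\xi^*,\rho^*)+t^N.
\]
Since $\rho^*\ge\phi(\xi^*)$, we have $h\ge B(w^*)+t^N$. Also $h=O(1)$. Choose an integer power $H$ of $\sigma$ with $h\le H\le h/\sigma$. Its exponent is bounded, so we may assume that it is constant along $\T$.

Let $\tilde\phi$ be the Taylor polynomial of $\phi$ of degree $M$ at zero, and let $\tilde B$ be defined like $B$ with $\tilde\phi$ in place of $\phi$. For $\|w\|\le\sigma$ we have $|B(w)-\tilde B(w)|=o(\sigma^M)=o(H)$. Consider
\[
W_t=\{w:\ \|w\|\le1,\ \|w'\|\le2t^{1/E},\ \tilde B(\sigma w)\le2H\}.
\]
This family is of type $(16QQ'\Delta,M)$. It contains $0$, and it contains $w^*$ because $B(\sigma w^*)\le B(w^*)\le H$.

For $w\in W_t$, the function $\psi(s)=B(s\sigma w)$ lies between $0$ and $3H$ on $[0,1]$, and $\psi^{(M)}=O(\sigma^M)=O(H)$ on $[-1,1]$. By Lemma~\ref{lem:poly}, $\psi(s)=O(s^2H)$ uniformly in $w$. Convexity of $B$ then gives, for any fixed number of terms,
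\begin{equation}\label{eq:quad}
B\Bigl(\sigma\sum_i\beta_iw_i\Bigr)=O(\theta^2H)\qquad\text{if }w_i\in W_t\text{ and }\beta_i=O(\theta).
\end{equation}

Next we show that $W_t$ is wide in all the slow directions. Let $f\neq0$ be a linear functional. By \eqref{eq:scales} and \eqref{eq:fast}, $|f((w^*)'')|\ge t^{1/E^+}/2$. If $\max_{W_t}|f(w'')|$ tended to zero along a subsequence, Lemma~\ref{lem:gap} applied to $\pm f$ would make it $O(t^{2/E^+})$, which is impossible. So this maximum is bounded away from zero. Applying this repeatedly and passing to subsequences, we find $w_1,\dots,w_l\in W_t$ such that $w_1'',\dots,w_l''$ converge to a basis of the space of slow coordinates.

By \eqref{eq:fast}, there are $\beta_i=O(\theta)$ such that $\delta=\sigma\sum_i\beta_iw_i$ satisfies $\delta''=-\xi''$. (If there are no slow coordinates, take $\delta=0$.) Since $\|\delta'\|=o(t^{1/E})$, the point $\zeta=\xi+\delta$ is admissible. Let $g=\nabla B(\delta)$. Convexity and \eqref{eq:quad} give
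\begin{align*}
0\le g^T\delta-B(\delta)&\le B(2\delta)=O(\theta^2H)=O(\sigma^5\lambda h),\\
g^Tw^*&\le\frac{B(\delta+\theta\sigma w^*)}{\theta\sigma}=O(\theta H/\sigma)=O(\sigma h).
\end{align*}
Directly from \eqref{eq:cut}, for all $w$ and $s$,
\[
\Lambda_\zeta(1,\xi+w,s)=\Lambda_\xi(1,\xi+w,s)+\bigl(g^T\delta-B(\delta)\bigr)-g^Tw.
\]
Taking $(w,s)=(w^*,\rho^*)$ and $(w,s)=(0,\rho)$, we obtain
\[
\Lambda_\zeta(1,\xi^*,\rho^*)\ge h/2-t^N,\qquad
\Lambda_\zeta(1,\xi,\rho)\le\rho-\phi(\xi)+O(\sigma^5\lambda h).
\]
Finally, apply \eqref{eq:valid} to $z-z^*$ and divide by $p(z)$. This gives
\[
\Lambda_\zeta(1,\xi,\rho)\ge\lambda\,\Lambda_\zeta(1,\xi^*,\rho^*)-2t^N.
\]
The last three inequalities imply
\[
\rho-\phi(\xi)\ge\lambda h\bigl(1/2-O(\sigma^5)\bigr)-3t^N,
\]
which proves \eqref{eq:goal}.

\medskip\noindent{\bf (Step 5) All small $t$.}
An inequality between Puiseux series that holds along $\T$ holds for all small $t$. Hence $\|\xi\|\le\sigma$, and so $\phi(\xi)=\tilde\phi(\xi)+o(t^N)$, for all small $t$. By \eqref{eq:goal}, the Puiseux series $\rho-\tilde\phi(\xi)+4t^N$ is nonnegative along $\T$, and thus for all small $t$. Therefore $\rho\ge\phi(\xi)-5t^N$ for all small $t$.

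This holds for every $j\in J$. Write $z=(z_0,x)$. By \eqref{eq:zz}, $x/z_0$ lies in $L_t$ and its semidefinite blocks are positive semidefinite. Since $p_j(z)=O(z_0)$, each of its smooth blocks is within $O(t^N)$ of the corresponding cone.
\end{proof}

\noindent{\bf (Proof of Theorem~\ref{thm:upper})}
Put $N_0=2^n$, $N_1=N_0+4$ and $N=2N_1$. For a suitable $C$, Proposition~\ref{prop:persist} applies with this $N$. By Lemma~\ref{lem:approx}, ${\bf P}(t,t)$ has a feasible point $\bar x$ with
\[
\bar x-te_P/2\in K,\qquad\|\bar x\|=O(t^{-N_0}).
\]
Let $\tau$ be a real number larger than $\liminf v(t)$. It suffices to prove that $\limsup v(t)\le\tau$. Along some sequence $t\downarrow0$, ${\bf P}(t,t)$ has feasible points $x^*$ with objective value at most $\tau$. Passing to a subsequence, we are in one of two cases.

\medskip\noindent(Case 1) $\|x^*\|\le t^{-N_1}$.

Apply Proposition~\ref{prop:persist} in the variable $t^{N_1}x$. For all small $t$ we obtain $x$ with
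\[
Ax=b+tAe_P,\qquad\ip{c+te_D}x\le\tau,\qquad\dist(x,K)=O(t^{N_1}).
\]
Let $\mu=t^{N_0+1}$. Since $t^{N_1}=o(\mu t)$, the point $(1-\mu)x+\mu\bar x$ is feasible for ${\bf P}(t,t)$. Its objective value is at most $\tau+O(t)$.

\medskip\noindent(Case 2) $\|x^*\|>t^{-N_1}$.

For suitable constants $c_1,c_2>0$, the point $w=x^*/\|x^*\|\in K$ satisfies
\[
\|w\|\le1,\quad\ip{e_D}w\ge c_1,\quad\|Aw\|\le c_2t^{N_1},\quad\ip{c+te_D}w\le c_2t^{N_1}.
\]
Apply Proposition~\ref{prop:persist} to this system, take the resulting point at parameter $2t$, and project it onto $\ker A$. For all small $t$ we obtain $w$ with
\[
Aw=0,\qquad\dist(w,K)=O(t^{N_1}),\qquad\ip{c+te_D}w\le-c_1t/2.
\]
Then $\bar x+t^{2-N_1}w$ is feasible for ${\bf P}(t,t)$. Its objective value is at most $O(t^{-N_0})-c_1t^{-N_0-1}/2$, so $v(t)\to-\infty$.\qed

\section{Application to Infeasible Interior-point Algorithms}\label{sec:app}

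With equal primal and dual step sizes, an infeasible interior-point algorithm reduces both residuals by the same factor. Its iterates are then feasible for ${\bf P}(t_i,t_i)$ and ${\bf D}(t_i,t_i)$, where $e_P$ and $e_D$ come from the starting point; see \cite[Proposition 1]{TLMO}. The next theorem concerns any sequence of this kind. We do not analyze a particular algorithm over these cones.

\begin{theorem}\label{thm:ipm}
Let the pair be asymptotically pd-feasible, and let $t_i\downarrow0$. Let $x^i$ and $y^i$ be feasible for ${\bf P}(t_i,t_i)$ and ${\bf D}(t_i,t_i)$, with dual slack $s^i$, and suppose that $\ip{x^i}{s^i}\to0$. Consider the modified objective values
\[
\ip{c+t_ie_D}{x^i}\qquad\text{and}\qquad(b+t_iAe_P)^Ty^i.
\]
\begin{enumerate}
\item If $K\subset\R^n$ is a $C^k$ product with $k\ge k(n)$, both sequences tend to a common limit, possibly infinite, in $[v({\bf D}),v({\bf P})]$.
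\item For the pair in Theorem~\ref{thm:lower}, if $\inf_it_{i+1}/t_i>0$, both sequences have lower limit $0$ and upper limit $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two values differ by $\ip{x^i}{s^i}$, and $v(t_i)$ lies between them. Item 1 follows from the definition of $k(n)$ and \eqref{eq:between}.

For item 2, monotonicity and homogeneity of the $G_j$ give
\[
\nu\,\Gamma(t)\le\Gamma(t')\le\Gamma(t)/\nu\qquad(0<\nu t\le t'\le t).
\]
So \eqref{eq:osc} holds along the sequence $t_i$, and \eqref{eq:between} and \eqref{eq:sandwich} finish the proof.
\end{proof}

The condition in item 2 holds whenever the step sizes stay bounded away from one. No choice of $e_P$ and $e_D$ then restores convergence.

\section{Examples}\label{sec:ex}

\noindent{\bf Example 1}

For $r=6$, identity \eqref{eq:half} reads
\[
\frac34\cdot\frac34\cdot\frac9{10}\cdot\frac{81}{82}\cdot\frac{6561}{6562}\cdot\frac{43046720}{43046721}=\frac12.
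\]
Program \eqref{eq:prog} then has $19$ variables and $12$ equations, with all coefficients in $\{0,\pm1\}$. Its cones are a half-line, five norm cones of orders $4,4,10,82,6562$, and one cone of class $C^{43046720}$. Its regularized value accumulates at every point of $[0,1]$.

\medskip\noindent{\bf Example 2}

Products of semidefinite and exponential cones are definable in an o-minimal structure \cite{vdD}, so the limit exists over them. It also exists over $C^\infty$ products, by Theorem~\ref{thm:upper}. We show that the two classes cannot be mixed.

With $\omega$ as in Section~\ref{sec:lower}, put
\[
\chi(\xi)=|\xi|^{-1}\exp\omega\bigl(\log(1/|\xi|)\bigr),\qquad\phi=e^{-\chi}
\]
for small $\xi\ne0$, and $\phi(0)=0$. We have $\chi=|\xi|^{-1+o(1)}$ and $\chi^{(i)}=((-1)^ii!+o(1))\chi/\xi^i$. Hence $\phi$ is $C^\infty$, and $\phi''=(\chi'^2-\chi'')\phi>0$ for small $\xi\neq0$. Extending $\phi$ as before, formula \eqref{eq:Kphi} defines a $C^\infty$ cone $K_1$. Let
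\[
K_2=\operatorname{cl}\{(p,q,u):\ u>0,\ p\ge ue^{q/u}\}
\]
be the exponential cone. Over $\R_+\times\mathcal S^2_+\times K_1\times K_2$ consider
\[
\min\ x_0\quad\text{s.t.}\quad x_0+X_{12}=1,\quad X_{11}=q_1,\quad X_{22}=q_2,\quad u_1=u_2=0.
\]
Feasibility forces $q_1=0$ and hence $X_{12}=0$. So $v({\bf P})=1$, and $y=0$ is again dual feasible. Put
\[
\xi=\phi^{-1}(t^2),\qquad z_1=\xi/t,\qquad z_2=t\log(t^{-2}),\qquad\Gamma=\sqrt{z_1z_2}.
\]
Then $(1/t,z_j,t)$ lies on the boundary of $K_j$, and $t=O(z_j)$, $z_j=O(1/t)$. Moreover
\[
\Gamma^2=\xi\,\chi(\xi)=\exp\omega\bigl(\log(1/\xi)\bigr),
\]
so \eqref{eq:osc} holds.

An optimal solution of ${\bf P}(t,t)$ has $p_j=O(1/t)$ and $u_j\asymp t$. Therefore $X_{jj}=O(z_j)$ and $X_{12}=O(\Gamma)$, which gives the first inequality in \eqref{eq:sandwich}. For the second, let $\lambda=1/\Gamma$ be small, and add $te_P$ to the point with
\[
x_0=0,\qquad X=\lambda\begin{pmatrix}z_1&\Gamma\\ \Gamma&z_2\end{pmatrix},\qquad(p_j,q_j,u_j)=(\lambda/t,\lambda z_j,0).
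\]
As in Section~\ref{sec:lower}, the result is feasible and has objective value $O(\lambda+t)$. Thus $v({\bf D})=0$, and $v(t)$ accumulates at every point of $[0,1]$ for all $e_P$ and $e_D$.

\section{Concluding Discussion}

The existence of the two-sided regularization limit, proved for SDP in \cite{TLMO}, extends to products of semidefinite cones and $C^k$ cones once $k$ is doubly exponential in the dimension, and this growth is necessary. Two questions remain. The first is whether $\log\log k(n)$ grows linearly. The extra factor $\log n$ in our bound arises because each of the $n$ rounds in the proof of Proposition~\ref{prop:persist} raises the degree to a power $n^{O(1)}$. The second is how the threshold changes when the smooth factors have positively curved cross-sections, since our lower bound depends on points of very high contact.

\end{document}
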